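\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{remarks}[theorem]{Remarks}

\def\R{\mathbb{R}}
\def\O{\Omega}
\def\s{\sigma}
\def\a{\alpha}
\def\cT{\mathcal{T}}
\def\DD{{\rm D}}
\def\NN{{\rm N}}
\def\dx{\,{\rm d}x}
\DeclareMathOperator{\diver}{div}

\begin{document}

\title[Reliability of primal-dual gap estimators]{An elementary reliability
proof for primal-dual gap estimators for the nonlinear Laplace and
Rudin-Osher-Fatemi problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bartels and Milicevic showed that the primal-dual gap controls, up to a data
term, the finite element error for the nonlinear Laplace problem and for the
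Rudin-Osher-Fatemi model. We give a short proof that uses no duality theorem,
no equivalence of quasi-norms and no auxiliary boundary value problem. For the
nonlinear Laplacian with exponent $1<\s<\infty$ and homogeneous boundary
conditions it rests on one application of the inequality between arithmetic and
geometric means, which gives the explicit reliability constant $\s^2/(\s-1)$.
The data term printed for this problem in their preprint is too small in a
degenerate case. We prove a corrected estimate on every mesh, and the printed
one on exactly those families of meshes on which it is true: the source term
must vanish or the discrete dual solutions must be bounded away from zero.
\end{abstract}

\maketitle

\section{Introduction}

If a convex functional $E(v)=F(Bv)+G(v)$ is minimized approximately, then every
value of the dual functional $D$ is a lower bound for the minimal energy. The
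computable gap $\eta(v,q)^2=E(v)-D(q)$ therefore dominates the energy error
of~$v$. This principle goes back to Prager and Synge~\cite{PS47} and has been
developed for convex problems by Repin~\cite{Rep00}. Bartels and
Milicevic~\cite{BM} apply it to finite element discretizations of the nonlinear
Laplace problem
\[
E_{\Delta_\s}(v)=\frac1\s\int_\O|\nabla v|^\s\dx-\int_\O fv\dx
\quad\longrightarrow\quad\text{Min.!}
\]
with $1<\s<\infty$, and of the Rudin-Osher-Fatemi (ROF) model~\cite{ROF92}
\[
E_{\rm rof}(v)=|\DD v|(\O)+\frac\a2\|v-g\|^2
\quad\longrightarrow\quad\text{Min.!}
\]
Their main result is the reliability of the gap, stated abstractly in
\cite[Prop.~3.1]{BM} and for the two problems in
\cite[Props.~4.6 and~5.3]{BM}. (Here and below, \cite{BM} means the preprint
version of February 2019.) The abstract statement is immediate. The work lies
in bounding a useful distance by the energy error, and in accounting for the
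replacement of $f$ and $g$ by their elementwise means $f_h$ and~$g_h$.

For the nonlinear Laplacian the appropriate distance is the quasi-norm of
Barrett and Liu~\cite{BL93}, written as $\|V(\nabla u)-V(\nabla v)\|$ with
$V(a)=|a|^{(\s-2)/2}a$. The proof in~\cite{BM} has three ingredients. The first
is a lemma of Diening and Kreuzer \cite[Lem.~16]{DK08}, which compares this
distance with the energy error. It depends on a second order Taylor expansion,
on bounds for integrals of a degenerate or singular weight along segments, and
on the equivalence of several forms of the quasi-norm, cf.~\cite{DE08}. The
second is Fenchel's duality theorem~\cite{ET99}. The third is an auxiliary
nonlinear Neumann problem that corrects the divergence of the discrete flux.
Later contributions \cite{BK23,BK24,Tra23,Gaz26} add flux reconstructions,
error identities and efficiency, and treat more general integrands. They reach
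the quasi-norm through the same equivalences, see, e.g.,
\cite[Sec.~2.3]{Gaz26}. For the ROF model, gap estimators have also been
studied in \cite{Bar15,BK23b}; the proof in~\cite{BM} invokes the strong
duality result of~\cite{HK04}.

In this paper we obtain strong duality and the quasi-norm bound together from
the pointwise inequality
\begin{equation}\label{eq:young}
\frac1{\s\s'}\,|V(a)-V^*(b)|^2
\le\frac1\s|a|^\s+\frac1{\s'}|b|^{\s'}-a\cdot b,
\end{equation}
where $\s'=\s/(\s-1)$ and $V^*(b)=|b|^{(\s'-2)/2}b$. After completing a square,
it reduces to the inequality between weighted arithmetic and geometric means.
No derivative is taken, and $\s<2$ and $\s>2$ are treated alike. This proof is
our main contribution. With an unspecified constant, \eqref{eq:young} is a form
of the known equivalences just mentioned. For nonnegative numbers it follows
from a refinement of Young's inequality by Aldaz \cite[Lem.~2.1]{Ald08}, who
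obtains the constant $\min\{1/\s,1/\s'\}$. We take from there the idea of
comparing the defect in Young's inequality directly with a squared difference
of half powers; see~\cite{LL26} for a recent related scalar result.

The data error is handled by evaluating weak duality for the problem with
approximate data at the exact solution. No flux has to be corrected, and for
the ROF model no dual solution is needed. We do not claim this device as new.
Energies with modified data are used in a similar way in
\cite[Sec.~1.9.1]{BK24}, \cite{Tra23} and \cite[Sec.~4.8]{GK26}.

One statement has to be corrected. The estimate of \cite[Prop.~4.6]{BM} reads
\begin{equation}\label{eq:printed}
c_1\|V(\nabla u)-V(\nabla u_h)\|^2\le\eta_{\Delta_\s}^h(v_h,q_h)^2
+c_2\|p_h\|_{\s'}^{1/(\s-1)}\|f-f_h\|_{\s'},
\end{equation}
with the discrete primal and dual solutions $u_h$ and $p_h$ and
mesh-independent constants $c_1,c_2>0$. It fails if $f_h=0\ne f$. We prove it on
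every mesh with $\|f\|_{\s'}$ in place of $\|p_h\|_{\s'}$. This also removes the
need for an upper bound on $p_h$, which is left open in \cite[Rem.~4.7]{BM}. We
then deduce \eqref{eq:printed} itself on every family of meshes on which it is
true. This includes the sufficiently fine meshes, and the refinements of any
mesh with $f_h\neq0$.

Section~\ref{sec:prelim} fixes the notation and contains the proof
of~\eqref{eq:young}. The abstract estimate follows in
Section~\ref{sec:abstract}. It is applied to the nonlinear Laplacian in
Section~\ref{sec:laplace} and to the ROF model in Section~\ref{sec:rof}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Function spaces and convex analysis}

Throughout, $\O\subset\R^d$ is a bounded polyhedral Lipschitz domain,
$1<\s<\infty$ and $1/\s+1/\s'=1$. We write $(v,w)=\int_\O v\cdot w\dx$, denote
the norm of $L^s$ by $\|\cdot\|_s$, and omit the index for $s=2$. The Dirichlet
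boundary $\Gamma_\DD\subset\partial\O$ of the nonlinear Laplace problem has
positive surface measure, as is necessary for the uniqueness of minimizers.
Functions in $W^{1,\s}_\DD(\O)$, i.e., with zero trace on $\Gamma_\DD$, then
satisfy Friedrichs' inequality $\|v\|_\s\le c_F\|\nabla v\|_\s$. For
$f\in L^{\s'}(\O)$ we set
\begin{align*}
\|f\|_*&=\sup\{(f,v):\ v\in W^{1,\s}_\DD(\O),\ \|\nabla v\|_\s\le1\},\\
Q(f)&=\{q\in L^{\s'}(\O;\R^d):\ (q,\nabla v)=(f,v)
\text{ for all }v\in W^{1,\s}_\DD(\O)\}.
\end{align*}
Thus $q\in Q(f)$ means that $-\diver q=f$ in $\O$ and $q\cdot n=0$ on
$\partial\O\setminus\Gamma_\DD$ in the weak sense. H\"older's inequality gives
\begin{equation}\label{eq:star}
\|f\|_*\le c_F\|f\|_{\s'},\qquad \|f\|_*\le\|q\|_{\s'}\quad\text{for }q\in Q(f).
\end{equation}
We write $|\DD v|(\O)$ for the total variation of $v\in BV(\O)$. For every such
$v$ there are $v_k\in C^\infty(\overline\O)$ with
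\begin{equation}\label{eq:strict}
\|v_k-v\|_1\to0,\qquad \|\nabla v_k\|_1\to|\DD v|(\O),
\end{equation}
by \cite[Thm.~3.9]{AFP00} and the density of $C^\infty(\overline\O)$ in
$W^{1,1}(\O)$.

The maps $V(a)=|a|^{(\s-2)/2}a$ and $V^*(b)=|b|^{(\s'-2)/2}b$, with the value
zero at the origin, are injective and preserve directions.

\begin{lemma}[Young's inequality with remainder]\label{lem:young}
Inequality~\eqref{eq:young} holds for all $a,b\in\R^d$.
\end{lemma}

\begin{proof}
Let $\xi=V(a)$, $\zeta=V^*(b)$ and $m=\xi/\s+\zeta/\s'$. Since
$|\xi|^2=|a|^\s$, $|\zeta|^2=|b|^{\s'}$ and $1/\s+1/\s'=1$, expanding the
squares gives
\[
\frac1\s|a|^\s+\frac1{\s'}|b|^{\s'}=\frac1{\s\s'}|\xi-\zeta|^2+|m|^2 .
\]
It remains to show $|m|^2\ge a\cdot b$, and we may assume $a\cdot b>0$. Let
$\kappa\in(0,1]$ be the cosine of the angle between $a$ and $b$, so that also
$\xi\cdot\zeta=\kappa|\xi||\zeta|$. Using first $\kappa\le1$ and then the
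inequality between weighted arithmetic and geometric means, we find
\[
|m|^2\ge\kappa\Bigl(\frac{|\xi|}\s+\frac{|\zeta|}{\s'}\Bigr)^2
\ge\kappa\,|\xi|^{2/\s}|\zeta|^{2/\s'}=\kappa|a||b|=a\cdot b.\qedhere
\]
\end{proof}

\begin{remark}
The choices $a=0$ and $b=0$ show that the constant in~\eqref{eq:young} cannot
exceed $\min\{1/\s,1/\s'\}\le2/(\s\s')$. So at most a factor two is lost, for
every~$\s$.
\end{remark}

\subsection{Finite element spaces}

Given a triangulation $\cT_h$ of $\O$, let $\mathcal S^1(\cT_h)$ consist of the
continuous, elementwise affine functions. Let $\mathcal{BDM}(\cT_h)$ consist of
the elementwise affine vector fields whose normal components do not jump across
interior sides. The elementwise means of $f$ and $g$ are denoted by $f_h$ and
$g_h$. By Jensen's inequality, $\|f_h\|_{\s'}\le\|f\|_{\s'}$ and
$\|g_h\|\le\|g\|$. Shape regularity is not needed.

\section{Abstract error estimate}\label{sec:abstract}

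Let $X$ be a vector space, let $u$ minimize $E:X\to\R\cup\{\infty\}$ with
$E(u)<\infty$, and let $\varrho$ be an error measure with
\begin{equation}\label{eq:coercive}
\varrho(v)\le E(v)-E(u)\quad\text{for all }v\in X.
\end{equation}
In both applications, approximating the data changes $E$ by an affine
functional. We therefore consider $E^h=E+\ell+\text{const}$ with a linear map
$\ell:X\to\R$. Given a dual functional $D^h$, we call $q$ \emph{feasible} if
\begin{equation}\label{eq:weak}
-\infty<D^h(q)\le E^h(v)\quad\text{for all }v\in X,
\end{equation}
and we put $\eta^h(v,q)^2=E^h(v)-D^h(q)$.

\begin{proposition}[Gap estimate with data error]\label{prop:abstract}
Let $u_h$ minimize $E^h$ in a subset $X_h\subset X$. For all $v_h\in X_h$ and
all feasible $q$,
\[
\varrho(u_h)\le E(u_h)-E(u)\le\eta^h(v_h,q)^2+\ell(u-u_h).
\]
\end{proposition}

\begin{proof}
We have $E(u_h)-E(u)=E^h(u_h)-E^h(u)+\ell(u-u_h)$, and here
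$E^h(u_h)\le E^h(v_h)$ and $E^h(u)\ge D^h(q)$.
\end{proof}

\begin{remarks}
1. Let $E(v)=F(Bv)+G(v)$ and $D(q)=-F^*(q)-G^*(-B'q)$, with a bounded linear
operator $B$ and proper convex functionals $F,G$ on Banach spaces. By the
definition of the conjugates, $F(Bv)+F^*(q)\ge\langle q,Bv\rangle$ and
$G(v)+G^*(-B'q)\ge-\langle q,Bv\rangle$, whence $D(q)\le E(v)$. The case
$E^h=E$, $D^h=D$ thus gives \cite[Prop.~3.1]{BM}.\\
2. The choice $X_h=\{v\}$ yields $\varrho(v)\le\eta^h(v,q)^2+\ell(u-v)$ for
every $v\in X$, which covers inexact discrete solutions.
\end{remarks}

\section{Nonlinear Laplace equation}\label{sec:laplace}

\subsection{Primal and dual formulation}

Let $f\in L^{\s'}(\O)$. As in \cite[Ass.~4.1]{BM} the boundary conditions are
homogeneous, so that $E_{\Delta_\s}$ is minimized in $X=W^{1,\s}_\DD(\O)$. The
dual functional is
\[
D_{\Delta_\s}(q)=-\frac1{\s'}\|q\|_{\s'}^{\s'}\quad\text{for }q\in Q(f),
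\]
and it equals $-\infty$ for all other $q$. The following statement contains
both \cite[Thm.~4.2]{BM} and \cite[Prop.~4.5]{BM}.

\begin{theorem}[Strong duality and coercivity]\label{thm:duality}
The functional $E_{\Delta_\s}$ has a unique minimizer $u\in X$. The field
$p=|\nabla u|^{\s-2}\nabla u$ belongs to $Q(f)$, is the unique maximizer of
$D_{\Delta_\s}$, and satisfies $E_{\Delta_\s}(u)=D_{\Delta_\s}(p)$. For all
$v\in X$,
\begin{equation}\label{eq:coercive-laplace}
\frac1{\s\s'}\|V(\nabla u)-V(\nabla v)\|^2\le E_{\Delta_\s}(v)-E_{\Delta_\s}(u).
\end{equation}
\end{theorem}

\begin{proof}
For $v\in X$ and $q\in Q(f)$ we have $(f,v)=(q,\nabla v)$, so that
Lemma~\ref{lem:young} gives
\begin{equation}\label{eq:gap}
\begin{split}
E_{\Delta_\s}(v)-D_{\Delta_\s}(q)
&=\int_\O\frac1\s|\nabla v|^\s+\frac1{\s'}|q|^{\s'}-q\cdot\nabla v\dx\\
&\ge\frac1{\s\s'}\|V(\nabla v)-V^*(q)\|^2 .
\end{split}
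\end{equation}
A minimizer $u$ exists because $E_{\Delta_\s}$ is convex, continuous and
coercive on the reflexive space $X$. Differentiating
$t\mapsto E_{\Delta_\s}(u+tv)$ at $t=0$ shows that $p\in Q(f)$. Since
$|p|^{\s'}=|\nabla u|^\s=p\cdot\nabla u$, the integrand in~\eqref{eq:gap}
vanishes for $(v,q)=(u,p)$. Hence $E_{\Delta_\s}(u)=D_{\Delta_\s}(p)$ and
$V^*(p)=V(\nabla u)$. Now \eqref{eq:gap} with $q=p$
is~\eqref{eq:coercive-laplace}, and \eqref{eq:gap} with $v=u$ reads
\[
D_{\Delta_\s}(p)-D_{\Delta_\s}(q)\ge\frac1{\s\s'}\|V^*(p)-V^*(q)\|^2 .
\]
Thus $p$ is a maximizer, and $u$ and $p$ are unique as $V$ and $V^*$ are
injective.
\end{proof}

\subsection{A posteriori estimate and error estimator}

Let $E^h_{\Delta_\s}$ and $D^h_{\Delta_\s}$ be the functionals with $f_h$ in
place of $f$, and let
$\eta^h_{\Delta_\s}(v,q)^2=E^h_{\Delta_\s}(v)-D^h_{\Delta_\s}(q)$. We denote by
$u_h$ the minimizer of $E^h_{\Delta_\s}$ in $X_h=\mathcal S^1(\cT_h)\cap X$.

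\begin{theorem}[A posteriori estimate]\label{thm:laplace}
For all $v_h\in X_h$ and $q_h\in Q(f_h)$,
\[
\frac1{\s\s'}\|V(\nabla u)-V(\nabla u_h)\|^2
\le\eta^h_{\Delta_\s}(v_h,q_h)^2+R_h,
\]
where
\[
R_h:=\bigl(\|f\|_*^{1/(\s-1)}+\|f_h\|_*^{1/(\s-1)}\bigr)\|f-f_h\|_*
\le2c_F^{\s'}\|f\|_{\s'}^{1/(\s-1)}\|f-f_h\|_{\s'}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:gap} for the datum $f_h$, the field $q_h$ is feasible. We apply
Proposition~\ref{prop:abstract} with \eqref{eq:coercive-laplace} and
$\ell(v)=(f-f_h,v)$, and note that
\[
\ell(u-u_h)\le\bigl(\|\nabla u\|_\s+\|\nabla u_h\|_\s\bigr)\|f-f_h\|_* .
\]
As $t\mapsto E_{\Delta_\s}(tu)$ and $t\mapsto E^h_{\Delta_\s}(tu_h)$ are minimal
at $t=1$, we have $\|\nabla u\|_\s^\s=(f,u)$ and
$\|\nabla u_h\|_\s^\s=(f_h,u_h)$. Therefore
\begin{equation}\label{eq:stable}
\|\nabla u\|_\s^{\s-1}\le\|f\|_*,\qquad\|\nabla u_h\|_\s^{\s-1}\le\|f_h\|_*,
\end{equation}
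and $\ell(u-u_h)\le R_h$. The bound for $R_h$ follows from~\eqref{eq:star} and
$\|f_h\|_{\s'}\le\|f\|_{\s'}$.
\end{proof}

This completes the proof of reliability. It remains to compare $R_h$ with the
data term in~\eqref{eq:printed}. There $p_h$ maximizes $D^h_{\Delta_\s}$ in
$\mathcal{BDM}(\cT_h)\cap Q(f_h)$, the field $q_h$ ranges over this set, and
$v_h$ ranges over $X_h$. The maximality of $p_h$ plays no role below.

\begin{corollary}[Data term with the discrete flux]\label{cor:printed}
{\rm(i)} On every triangulation,
\[
R_h\le2c_F\bigl(\|p_h\|_{\s'}+c_F\|f-f_h\|_{\s'}\bigr)^{1/(\s-1)}
\|f-f_h\|_{\s'}.
\]
{\rm(ii)} If $\|f\|_*\le K\|p_h\|_{\s'}$ for some $K\ge0$, then
\eqref{eq:printed} holds with $c_1=1/(\s\s')$ and
$c_2=c_F(1+K^{1/(\s-1)})$.\\
{\rm(iii)} Fix $f$ and a family of triangulations. Constants $c_1,c_2>0$ for
which \eqref{eq:printed} holds on the whole family exist if and only if $f=0$
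or $\inf_h\|p_h\|_{\s'}>0$.
\end{corollary}

\begin{proof}
By~\eqref{eq:star} we have $\|f_h\|_*\le\|p_h\|_{\s'}$ and
$\|f-f_h\|_*\le c_F\|f-f_h\|_{\s'}$. This gives (ii) and, with the triangle
inequality, (i). Sufficiency in (iii) follows from (ii). For necessity, suppose
that \eqref{eq:printed} holds and $\|p_h\|_{\s'}\to0$ along a sequence of
triangulations, which may be constant. For $v_h=0$ and $q_h=p_h$ the squared
estimator equals $\|p_h\|_{\s'}^{\s'}/\s'$, so the right-hand side
of~\eqref{eq:printed} tends to zero. Moreover,
$\|V(\nabla u_h)\|^2\le\|p_h\|_{\s'}^{\s'}\to0$ by~\eqref{eq:stable}. Hence
$\nabla u=0$ and $f=-\diver p=0$.
\end{proof}

\begin{remarks}
1. The condition in (ii) holds with $K=2$ once $\|f-f_h\|_*\le\|f\|_*/2$. Since
$f_h\to f$ in $L^{\s'}(\O)$, this is the case whenever the maximal mesh size is
small enough.\\
2. The condition in (iii) holds for the family of all refinements of a
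triangulation that has an element $T$ with $\gamma=|\int_Tf\dx|>0$. To see this,
fix $\varphi\in C_c^\infty(\O)$ with
$\|f\|_{\s'}\|\varphi-\chi_T\|_\s\le\gamma/2$. On each refinement
$|(f_h,\chi_T)|=\gamma$, and so
$\|p_h\|_{\s'}\|\nabla\varphi\|_\s\ge|(f_h,\varphi)|\ge\gamma/2$.\\
3. If $f\ne0$ has mean zero on every element, then $u_h=0$ and $p_h=0$ but
$u\ne0$, and \eqref{eq:printed} fails for $v_h=0$, $q_h=0$. The proof
in~\cite{BM} bounds $|\widetilde p_h|^{\s'}-|p_h|^{\s'}$ from above, for a
corrected flux $\widetilde p_h$, using the derivative at $p_h$. Convexity
requires the derivative at $\widetilde p_h$, which leads to a term like the one
in~(i).
\end{remarks}

\section{Rudin-Osher-Fatemi image denoising}\label{sec:rof}

\subsection{Primal and dual formulation}

Let $g\in L^2(\O)$ and $\a>0$, and let $u$ be the minimizer of $E_{\rm rof}$ in
$X=BV(\O)\cap L^2(\O)$. We denote by $E^h_{\rm rof}$ the functional with $g_h$
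in place of $g$ and by $u_h$ its minimizer in $X_h=\mathcal S^1(\cT_h)$. Let
$Y_h$ be the space of fields in $\mathcal{BDM}(\cT_h)$ with zero normal
component on $\partial\O$; it contains both dual spaces used in~\cite{BM}. For
$v\in X$ and $q_h\in Y_h$ with $|q_h|\le1$ we put
\begin{align*}
D^h_{\rm rof}(q_h)&=-\frac1{2\a}\|\diver q_h+\a g_h\|^2+\frac\a2\|g_h\|^2,\\
\eta^h_{\rm rof}(v,q_h)^2&=E^h_{\rm rof}(v)-D^h_{\rm rof}(q_h).
\end{align*}

\subsection{A posteriori estimate and error estimator}

We obtain \cite[Prop.~5.3]{BM}, with an explicit constant, by checking
\eqref{eq:coercive} and~\eqref{eq:weak}.

\begin{theorem}[A posteriori estimate]\label{thm:rof}
For all $v_h\in X_h$ and $q_h\in Y_h$ with $|q_h|\le1$,
\[
\frac\a2\|u-u_h\|^2\le\eta^h_{\rm rof}(v_h,q_h)^2+4\a\|g\|\,\|g-g_h\|.
\]
\end{theorem}

\begin{proof}
Let $v\in X$ and $0<t<1$. Since the total variation is convex,
\begin{align*}
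0&\le E_{\rm rof}(u+t(v-u))-E_{\rm rof}(u)\\
&\le t\bigl(E_{\rm rof}(v)-E_{\rm rof}(u)\bigr)-\frac\a2t(1-t)\|u-v\|^2 .
\end{align*}
Dividing by $t$ and letting $t\to0$ gives \eqref{eq:coercive} with
$\varrho(v)=\frac\a2\|u-v\|^2$. Next, expanding the squares shows that
\[
E^h_{\rm rof}(v)-D^h_{\rm rof}(q_h)
=\bigl[|\DD v|(\O)+(v,\diver q_h)\bigr]
+\frac1{2\a}\|\diver q_h-\a(v-g_h)\|^2 .
\]
For smooth $v$ the bracket equals
$\int_\O|\nabla v|-q_h\cdot\nabla v\dx\ge0$. As $\diver q_h$ is bounded,
\eqref{eq:strict} shows that it is nonnegative for all $v\in X$. Thus $q_h$ is
feasible, and Proposition~\ref{prop:abstract} with $\ell(v)=\a(g-g_h,v)$ yields
\[
\frac\a2\|u-u_h\|^2\le\eta^h_{\rm rof}(v_h,q_h)^2+\a\|g-g_h\|\,\|u-u_h\|.
\]
Comparing the energies of $u$ and $u_h$ with those of the zero function gives
$\|u-g\|\le\|g\|$ and $\|u_h-g_h\|\le\|g_h\|\le\|g\|$. Hence
$\|u-u_h\|\le4\|g\|$.
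\end{proof}

\section{Conclusion}

For both model problems, reliability follows from weak duality for the
approximate data and a lower bound for the energy error. For the nonlinear
Laplacian, Lemma~\ref{lem:young} supplies both, and with the Euler-Lagrange
equation it gives strong duality as well. The resulting constants are explicit,
and the printed estimate~\eqref{eq:printed} is recovered whenever it is true.
The lemma is one-sided and specific to power functions. It does not replace the
theory of \cite{DE08,DK08} for efficiency estimates or for integrands of
general growth.

\begin{thebibliography}{99}

\bibitem{Ald08}
J.~M. Aldaz, \emph{A stability version of H\"older's inequality},
J. Math. Anal. Appl. 343 (2008), 842--852.

\bibitem{AFP00}
L.~Ambrosio, N.~Fusco, and D.~Pallara, \emph{Functions of Bounded Variation and
Free Discontinuity Problems}, Oxford University Press, 2000.

\bibitem{BL93}
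J.~W. Barrett and W.~B. Liu, \emph{Finite element approximation of the
$p$-Laplacian}, Math. Comp. 61 (1993), 523--537.

\bibitem{Bar15}
S.~Bartels, \emph{Error control and adaptivity for a variational model problem
defined on functions of bounded variation}, Math. Comp. 84 (2015), 1217--1240.

\bibitem{BK23}
S.~Bartels and A.~Kaltenbach, \emph{Explicit and efficient error estimation for
convex minimization problems}, Math. Comp. 92 (2023), no.~343;
arXiv:2204.10745.

\bibitem{BK23b}
S.~Bartels and A.~Kaltenbach, \emph{Explicit a posteriori error representation
for variational problems and application to TV-minimization},
arXiv:2307.04022, 2023.

\bibitem{BK24}
S.~Bartels and A.~Kaltenbach, \emph{Exact a posteriori error control for
variational problems via convex duality and explicit flux reconstruction},
arXiv:2402.06429, 2024.

\bibitem{BM}
S.~Bartels and M.~Milicevic, \emph{Primal-dual gap estimators for a posteriori
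error analysis of nonsmooth minimization problems}, arXiv:1902.03967,
February 2019. Journal version: ESAIM Math. Model. Numer. Anal. 54 (2020),
1635--1660.

\bibitem{DE08}
L.~Diening and F.~Ettwein, \emph{Fractional estimates for non-differentiable
elliptic systems with general growth}, Forum Math. 20 (2008), 523--556.

\bibitem{DK08}
L.~Diening and C.~Kreuzer, \emph{Linear convergence of an adaptive finite
element method for the $p$-Laplacian equation}, SIAM J. Numer. Anal. 46 (2008),
614--638.

\bibitem{ET99}
I.~Ekeland and R.~T\'emam, \emph{Convex Analysis and Variational Problems},
SIAM, Philadelphia, 1999.

\bibitem{Gaz26}
P.~A. Gazca-Orozco, \emph{Bregman divergences and error control via convex
duality}, arXiv:2606.05088, 2026.

\bibitem{GK26}
P.~A. Gazca-Orozco and A.~Kaltenbach, \emph{A priori and a posteriori error
identities for vectorial problems via convex duality}, arXiv:2602.04368, 2026.

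\bibitem{HK04}
M.~Hinterm\"uller and K.~Kunisch, \emph{Total bounded variation regularization
as a bilaterally constrained optimization problem}, SIAM J. Appl. Math. 64
(2004), 1311--1333.

\bibitem{LL26}
G.~Leng and Y.~Lu, \emph{An optimal stability theorem for H\"older's
inequality}, arXiv:2605.31179, 2026.

\bibitem{PS47}
W.~Prager and J.~L. Synge, \emph{Approximations in elasticity based on the
concept of function space}, Quart. Appl. Math. 5 (1947), 241--269.

\bibitem{Rep00}
S.~I. Repin, \emph{A posteriori error estimation for variational problems with
uniformly convex functionals}, Math. Comp. 69 (2000), 481--500.

\bibitem{ROF92}
L.~I. Rudin, S.~Osher, and E.~Fatemi, \emph{Nonlinear total variation based
noise removal algorithms}, Phys. D 60 (1992), 259--268.

\bibitem{Tra23}
N.~T. Tran, \emph{Discrete weak duality of hybrid high-order methods for convex
minimization problems}, arXiv:2308.03223, 2023.

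\end{thebibliography}

\end{document}
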